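\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\A}{\mathbb{A}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\AF}{\mathit{AF}}
\renewcommand{\emptyset}{\varnothing}

\title{Cautious Monotonicity from Locality:\\ A Short Proof for Cumulative AA-CBR (with Appendix)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abstract argumentation for case-based reasoning (AA-CBR) predicts one of two outcomes for a new case from a finite, partially ordered casebase. Paulino-Passos and Toni showed that its regular version violates cautious monotonicity. They introduced a cumulative variant, cAA-CBR, which first discards the cases that AA-CBR already predicts from the less specific cases kept so far. We give a short proof of their main theorem, that cAA-CBR satisfies cautious monotonicity, cut, cumulativity and rational monotonicity, for all finite casebases, coherent or not. The retained cases are the unique solution of one recursion, and adding a predicted case leaves that solution unchanged. The only fact needed about argumentation is that irrelevant cases have no effect. With one further lemma, the recursion also gives their results on ``concise'' subsets, together with an exact condition for such a subset to exist.
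\end{abstract}

\section{Introduction}

In \emph{case-based reasoning (CBR)}, a new problem is decided by comparison with problems decided before. AA-CBR \cite{cst16,dear} carries out this comparison in abstract argumentation \cite{dung}. Past cases become arguments, more specific cases attack less specific ones with the opposite outcome, and the prediction depends on whether a default argument survives.

One may ask that such a classifier be unaffected when one of its own predictions is added to its data. In the language of non-monotonic reasoning this is \emph{cumulativity}, the conjunction of \emph{cautious monotonicity} and \emph{cut} \cite{klm,makinson}. Paulino-Passos and Toni \cite{pt20,pt21} showed that regular AA-CBR lacks this property. They restored it by running AA-CBR on a selected part of the casebase, and called the result cAA-CBR. Their proof identifies the selected part with the unique \emph{concise} subset of the casebase, a fixed point whose definition involves adding and deleting each case in turn. This requires them to prove uniqueness, existence and agreement with the selection algorithm. Moreover, an incoherent casebase need not have a concise subset, and their written argument for cautious monotonicity assumes one.

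In this paper we show that concise subsets can be left out of the proof. The selected cases are the unique solution of
\[
K=\{(x,y)\in D \mid \text{the cases of $K$ strictly below $x$ do not predict $y$ for $x$}\},
\]
where $D$ is the casebase. With two outcomes, a few lines show that $K$ still solves this equation after a predicted case is added to $D$. This proves cumulativity for every finite casebase (Theorems~\ref{thm:generic} and~\ref{thm:main}). The argument works for any two-outcome classifier whose prediction for $x$ depends only on the cases at or below $x$. We then read off the results on concise subsets from the same equation, and determine exactly when one exists (Theorem~\ref{thm:concise}).

Throughout, the selection algorithm tests each case on the framework mined from the cases kept so far, as specified in \cite{pt21}. The central argument is in Section~\ref{sec:generic}, and the lemmas about argumentation are in the appendix. No result of \cite{pt20,pt21} is assumed.

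\section{Motivating illustration}

We use two casebases from \cite{pt21}. Cases are described by sets of features, written as words and ordered by inclusion. The outcomes are $0$ and $1$, and the default argument is $\delta=(\emptyset,0)$.

\begin{example}[A prediction that changes the classifier]\label{ex:four}
Let $D=\{(a,1),(c,1),(ab,0),(cz,0)\}$. The attacks are
\[
(ab,0)\leadsto(a,1)\leadsto\delta,\qquad (cz,0)\leadsto(c,1)\leadsto\delta .
\]
For the new case $abc$, the case $(cz,0)$ is irrelevant, so $(c,1)$ defeats $\delta$ and the outcome is $1$. For $abcz$, both attackers of $\delta$ are defeated and the outcome is $0$. Now add the prediction $(abc,1)$ to $D$. It defeats $(ab,0)$ and reinstates $(a,1)$, so the outcome for $abcz$ becomes $1$.

In cAA-CBR the four original cases are kept, and $(abc,1)$ is discarded because the cases below it already predict it. Each of these decisions looks only downwards in the order, and this is what our proof exploits.
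\end{example}

\begin{example}[Noise]\label{ex:noise}
Let $D=\{(a,1),(ab,0),(ab,1)\}$. The case $(a,1)$ is kept, and it predicts $1$ for $ab$. Hence $(ab,0)$ is kept and $(ab,1)$ is discarded. This casebase has no concise subset (see Section~\ref{sec:cumulative}), but the downward-looking rule applies to it just as well.
\end{example}

\section{Preliminaries}

\paragraph{Abstract argumentation.}
A finite \emph{argumentation framework (AF)} \cite{dung} is a finite set of arguments with an attack relation $\leadsto$. A set $E$ \emph{defends} an argument if each attacker of that argument is attacked by a member of $E$. Write $F(E)$ for the set of arguments that $E$ defends. The operator $F$ is monotone, and the \emph{grounded extension} $\G=\bigcup_{i\ge0}F^i(\emptyset)$ is its least fixed point. In particular, $F(E)\subseteq E$ implies $\G\subseteq E$.

\paragraph{Non-monotonicity properties.}
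Let $\vdash$ relate finite sets $D$ of atoms to sentences, which are atoms or negated atoms. With $p$ ranging over atoms and $q$ over sentences, $\vdash$ satisfies:
\begin{enumerate}
\item \emph{cautious monotonicity} if $D\vdash p$ and $D\vdash q$ imply $D\cup\{p\}\vdash q$;
\item \emph{cut} if $D\vdash p$ and $D\cup\{p\}\vdash q$ imply $D\vdash q$;
\item \emph{cumulativity} if it satisfies both of the above;
\item \emph{rational monotonicity} if $D\nvdash\neg p$ and $D\vdash q$ imply $D\cup\{p\}\vdash q$.
\end{enumerate}

\section{Abstract argumentation for case-based reasoning}

We recall the regular setting of \cite{pt21}. Fix a partially ordered set $(X,\preceq)$ of \emph{characterisations} with least element $\delta_C$. The \emph{outcomes} are $0$ (the default) and $1$, and we put $\bar y=1-y$. A \emph{case at $x$} is a pair $(x,y)$ with $y$ an outcome. A \emph{casebase} is a finite set of cases, and it is \emph{coherent} if it has at most one case at each $x$. We compare cases through their characterisations, and write
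\[
S_{\prec x}=\{(z,y)\in S\mid z\prec x\},\qquad
S_{\preceq x}=\{(z,y)\in S\mid z\preceq x\}.
\]

\begin{definition}[\cite{dear,pt21}]
Let $S$ be a casebase and let $\delta=(\delta_C,0)$. The \emph{mined} framework $\AF(S)$ has arguments $S\cup\{\delta\}$. In it, $(z,y)$ attacks $(z',y')$ iff $y\ne y'$, $z\succeq z'$, and no argument $(w,y)$ satisfies $z\succ w\succ z'$.

For $x\in X$, an argument $(z,y)$ is \emph{relevant} to $x$ if $z\preceq x$. The framework $\AF(S,x)$ adds one unattacked argument $\nu$, the \emph{new case}, which attacks exactly the irrelevant arguments of $\AF(S)$. The AA-CBR prediction $\A(S,x)$ is $0$ if $\delta$ is in the grounded extension of $\AF(S,x)$, and $1$ otherwise.
\end{definition}

\section{Non-monotonicity analysis of classifiers}\label{sec:generic}

This section involves no argumentation. A \emph{classifier} $\C$ assigns an outcome $\C(S,x)\in\{0,1\}$ to each casebase $S$ and each $x\in X$. As in \cite{pt21}, it defines an inference relation whose atoms are cases:
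\[
D\vdash_\C(x,y)\iff\C(D,x)=y,\qquad
D\vdash_\C\neg(x,y)\iff\C(D,x)\ne y .
\]
We call $\C$ \emph{local} if $\C(S,x)=\C(S_{\preceq x},x)$ for all $S$ and $x$.

The following is the selection procedure of \cite[Algorithm~2]{pt21}, stated for an arbitrary classifier.

\begin{definition}\label{def:select}
Given a casebase $D$, start with $S=\emptyset$ and with all of $D$ unprocessed. In each round, let $T$ be the set of unprocessed cases that have no unprocessed case strictly below them. Mark $T$ as processed, and replace $S$ by
\[
S\cup\{(x,y)\in T\mid \C(S,x)\neq y\}.
\]
Let $K(D)$ be the value of $S$ once all cases are processed, and define the classifier $c\C$ by $c\C(D,x)=\C(K(D),x)$.
\end{definition}

\begin{lemma}\label{lem:rec}
If $\C$ is local, then $K(D)$ is the only set $K$ satisfying
\begin{equation}\label{eq:rec}
K=\{(x,y)\in D\mid \C(K_{\prec x},x)\ne y\}.
\end{equation}
\end{lemma}

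\begin{proof}
When $(x,y)$ is tested, every case strictly below $x$ has been processed. No case at $x$ has been added yet, since all cases at $x$ fall in the same round. So $S_{\preceq x}=K(D)_{\prec x}$, and by locality the test is the one in \eqref{eq:rec}.

If two solutions differed, take a minimal case $(x,y)$ of $D$ on which they differ. They agree strictly below $x$, so by \eqref{eq:rec} they agree on $(x,y)$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:generic}
Let $\C$ be a local classifier with two outcomes, and let $D$ be any finite casebase. If $c\C(D,x)=y$, then $K(D\cup\{(x,y)\})=K(D)$. Consequently $\vdash_{c\C}$ satisfies cautious monotonicity, cut, cumulativity and rational monotonicity.
\end{theorem}

\begin{proof}
Put $K=K(D)$. We may assume $(x,y)\notin D$. We claim that $\C(K_{\prec x},x)=y$. If $(x,\bar y)\in K$, then \eqref{eq:rec} gives $\C(K_{\prec x},x)\ne\bar y$, which is the claim. Otherwise $K$ has no case at $x$, and locality gives $\C(K_{\prec x},x)=\C(K,x)=y$.

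By the claim, adding $(x,y)$ to $D$ does not change the right-hand side of \eqref{eq:rec}. So $K$ solves \eqref{eq:rec} for $D\cup\{(x,y)\}$, and Lemma~\ref{lem:rec} gives $K(D\cup\{(x,y)\})=K$.

Thus $D$ and $D\cup\{p\}$ have the same consequences whenever $D\vdash_{c\C}p$. This is cautious monotonicity and cut. It is also rational monotonicity, because $D\nvdash_{c\C}\neg p$ means $D\vdash_{c\C}p$.
\end{proof}

\section{Cautious monotonicity in AA-CBR}

Without selection the property fails, as Example~\ref{ex:four} shows. If a past case may share its characterisation with the default argument, as the definitions allow, two cases are enough.

\begin{theorem}[\cite{pt20,pt21}]
In general, $\vdash_\A$ is not cautiously monotonic.
\end{theorem}

\begin{proof}
Let $X$ be the subsets of $\{a,b\}$ and let $D=\{(\emptyset,1),(b,0)\}$. For the new case $a$, the case $(b,0)$ is irrelevant, and $(\emptyset,1)$ and $\delta$ attack each other. The grounded extension is $\{\nu\}$, so $\A(D,a)=1$. For $ab$, the unattacked case $(b,0)$ defends $\delta$, so $\A(D,ab)=0$. Once $(a,1)$ is added, it is an unattacked attacker of $\delta$, so $\A(D\cup\{(a,1)\},ab)=1$.
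\end{proof}

\section{A cumulative AA-CBR}\label{sec:cumulative}

\paragraph{cAA-CBR.}
From now on, $K(D)$ is the output of Definition~\ref{def:select} for $\C=\A$, and cAA-CBR is the classifier $c\A$. The main theorem of \cite{pt21} is the following.

\begin{theorem}\label{thm:main}
Over all finite casebases, coherent or not, $\vdash_{c\A}$ satisfies cautious monotonicity, cut, cumulativity and rational monotonicity.
\end{theorem}

Given Theorem~\ref{thm:generic}, we only have to check that $\A$ is local. This is done in Appendix~\ref{app:main}.

\paragraph{Concise datasets.}
The other half of the result in \cite{pt21} describes $K(D)$ without reference to an algorithm.

\begin{definition}[\cite{pt21}]
With respect to a casebase $S$, a case $(x,y)$ is \emph{surprising} if $\A(S\setminus\{(x,y)\},x)\ne y$, \emph{sufficient} if $\A(S\cup\{(x,y)\},x)=y$, and \emph{includable} if it is both. A set $S\subseteq D$ is a \emph{concise} subset of $D$ if it consists of exactly those cases of $D$ that are includable with respect to $S$.
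\end{definition}

\begin{theorem}\label{thm:concise}
Let $D$ be a finite casebase and let $K=K(D)$.
\begin{enumerate}
\item $K$ is coherent, and each of its cases is surprising and sufficient with respect to $K$.
\item Every concise subset of $D$ equals $K$.
\item $K$ is concise iff there is no $x$ with $(x,0)\in K$ and $(x,1)\in D$. In particular, $K$ is concise whenever $D$ is coherent.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:concise}.

\paragraph{Incoherence.}
When $D$ has two cases at $x$, equation \eqref{eq:rec} keeps exactly one of them. By Theorem~\ref{thm:concise}, a concise subset exists precisely when every such conflict is resolved in favour of the non-default outcome. In Example~\ref{ex:noise} the conflict at $ab$ is resolved the other way, so there is none. Theorem~\ref{thm:main} covers both situations with the same proof.

\section{Related work and discussion}

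The classifier cAA-CBR, its algorithm and the notion of concise subset are due to Paulino-Passos and Toni, who treated coherent casebases in \cite{pt20} and general ones in \cite{pt21}. Theorems~\ref{thm:main} and~\ref{thm:concise} are theirs, except for the exact condition in Theorem~\ref{thm:concise}(3) and the sufficiency of retained cases when no concise subset exists. We have not seen that condition stated before. The topic is developed further in the thesis \cite{thesis}, whose full text we could not consult, so our comparison is with the proofs in \cite{pt20,pt21}.

The proof in \cite{pt21} has one minimal-counterexample argument for uniqueness of concise subsets, a second to show that the algorithm finds one when it exists, and a loop invariant for existence. Cautious monotonicity is derived from these, and the other three properties follow from a separate equivalence theorem. Here Lemma~\ref{lem:rec} replaces the three inductions, and the four properties follow from one equality of sets. The proof of Theorem~\ref{thm:main} never uses conciseness or sufficiency, and it does not need to know that AA-CBR reproduces the outcomes of its own past cases.

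Several ingredients come from earlier work. Locality of AA-CBR is the ``coinciding predictions'' lemma of \cite{pt20,pt21}, and it is close to directionality of the grounded semantics \cite{bg07}. We reprove it by one identity between defence operators. Taking a minimal point of disagreement, as in Lemma~\ref{lem:rec}, is also the device of the uniqueness proof in \cite{pt21}. For coherent casebases, Lemma~\ref{lem:recorded} is a special case of the results on nearest cases in \cite{cst16,pt20}, and its observation on minimal attackers appears in \cite{pt20}. The fact that a conflicting pair forces the non-default outcome is used without proof in \cite{pt21}.

Storing only misclassified examples is an old idea, found in the condensed nearest neighbour rule \cite{hart} and in IB2 \cite{aka}. Insensitivity to discarded examples is the defining property of stable compression schemes \cite{hk}. Theorem~\ref{thm:generic} is in the same spirit. Its point is that an example predicted by the \emph{final} classifier is also discarded when tested at its own place in the order, which is what locality and two outcomes guarantee.

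\section{Conclusion}

We have derived cumulativity and rational monotonicity of cAA-CBR, for all finite casebases, from one recursion and the locality of regular AA-CBR. The same recursion shows when a concise subset exists and what it is. Since Theorem~\ref{thm:generic} ignores the attack relation, it applies to any other two-outcome variant of AA-CBR that is local. We leave open what happens for irrelevance relations under which locality fails.

\appendix

\section{Proofs of theorems}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Locality.}
One lemma is needed.

\begin{lemma}\label{lem:local}
$\A(S,x)=0$ iff $\delta$ is in the grounded extension of $\AF(S_{\preceq x})$. In particular, $\A$ is local.
\end{lemma}

\begin{proof}
Let $R=S_{\preceq x}\cup\{\delta\}$ be the set of relevant arguments. An argument lying between two members of $R$ is in $R$, so $\AF(S,x)$ restricted to $R$ is $\AF(S_{\preceq x})$. Let $F$ and $F'$ be the defence operators of $\AF(S,x)$ and $\AF(S_{\preceq x})$.

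The argument $\nu$ is unattacked and attacks exactly the irrelevant arguments. So these are never defended, and $\nu$ counters all their attacks. Hence
\[
F(E\cup\{\nu\})=F'(E)\cup\{\nu\}\qquad\text{for all }E\subseteq R .
\]
As $\nu\in F(\emptyset)$, the grounded extension of $\AF(S,x)$ is reached by iterating $F$ from $\{\nu\}$. It therefore consists of $\nu$ and the grounded extension of $\AF(S_{\preceq x})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:local}, Theorem~\ref{thm:generic} applies to $\C=\A$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:concise}}\label{app:concise}

\paragraph{Recorded outcomes.}
We first compute the prediction at a characterisation that occurs in the casebase.

\begin{lemma}\label{lem:recorded}
If $(x,1)\in S$, then $\A(S,x)=1$. If $(x,0)\in S$ and $(x,1)\notin S$, then $\A(S,x)=0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:local} we may work in $\AF(S_{\preceq x})$, with defence operator $F$ and grounded extension $\G$. Call an argument with outcome $y$ a \emph{$y$-argument}. By the definition of attack, a $y$-argument $\alpha$ is attacked by every minimal $\bar y$-argument among those at or above $\alpha$, and also by every minimal one among those strictly above $\alpha$.

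Suppose $(x,1)\in S$. Then every $0$-argument is attacked by a $1$-argument. The set $E$ of all $1$-arguments attacks none of its own members, so it defends no $0$-argument. Thus $F(E)\subseteq E$, whence $\G\subseteq E$ and $\delta\notin\G$.

Suppose $(x,0)\in S$ and $(x,1)\notin S$. If some $0$-argument is outside $\G$, take a maximal one, $\alpha$. Each attacker $\beta$ of $\alpha$ is a $1$-argument, so it lies strictly below $(x,0)$. It is therefore attacked by a $0$-argument $\gamma\succ\beta\succeq\alpha$, and $\gamma\in\G$ by maximality. So $\G$ defends $\alpha$, a contradiction. Hence every $0$-argument, including $\delta$, is in $\G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:concise}]
For the casebase $S$ under discussion, write $b_x=\A(S_{\prec x},x)$. Adding or deleting cases at $x$ does not change $b_x$. If $S$ has no case at $x$, then $\A(S,x)=b_x$ by locality. Otherwise Lemma~\ref{lem:recorded} gives $\A(S,x)$. So, with respect to $S$,
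\begin{align}
(x,0)\text{ is includable}&\iff (x,1)\notin S\ \text{ and }\ b_x=1,\label{eq:zero}\\
(x,1)\text{ is includable}&\iff (x,0)\in S\ \text{ or }\ b_x=0.\label{eq:one}
\end{align}

\begin{enumerate}
\item Take $S=K$. By \eqref{eq:rec}, a case of $K$ at $x$ has outcome different from $b_x$, so $K$ is coherent. Such a case is then includable by \eqref{eq:zero} or \eqref{eq:one}.

\item Let $S$ be concise. If $(x,0)\in S$, then $(x,1)\notin S$ by \eqref{eq:zero}, although $(x,1)$ is includable by \eqref{eq:one}. So $(x,1)\notin D$. That is,
\begin{equation}\label{eq:clash}
\text{there is no $x$ with $(x,0)\in S$ and $(x,1)\in D$.}
\end{equation}
Now \eqref{eq:one} says that a case $(x,1)\in D$ is in $S$ iff $b_x=0$. In particular, $b_x=1$ implies $(x,1)\notin S$, so \eqref{eq:zero} says that a case $(x,0)\in D$ is in $S$ iff $b_x=1$. Thus $S$ solves \eqref{eq:rec}, and $S=K$ by Lemma~\ref{lem:rec}.

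\item If $K$ is concise, we have just seen that \eqref{eq:clash} holds for $S=K$. Conversely, assume \eqref{eq:clash} for $S=K$, and let $(x,y)\in D$ be includable. If $y=0$, then $b_x=1$ by \eqref{eq:zero}. If $y=1$, then $b_x=0$ by \eqref{eq:one} and \eqref{eq:clash}. Either way $(x,y)\in K$ by \eqref{eq:rec}. Together with part~1, this shows that $K$ is concise. Finally, \eqref{eq:clash} holds for every subset of a coherent $D$.\qedhere
\end{enumerate}
\end{proof}

\section{The incremental implementation}

The proofs above are complete. This appendix only relates Definition~\ref{def:select} to the pseudocode of \cite{pt21}, which maintains $\AF(S)$ incrementally. To insert $(x,y)$, its Algorithm~1 adds an attack from $(x,y)$ to each $\bar y$-argument that $\nu$ defends in $\AF(S,x)$. Put $u=(\delta_C,1)$.

\paragraph{If $u\notin D$, the update is exact.}
We argue by induction on insertions, so the tests made so far are those of Definition~\ref{def:select}. The case $(\delta_C,0)$ is never kept, and $K(D)$ is coherent. Hence all arguments have distinct characterisations, and none is at or above $x$ when $(x,y)$ is inserted. So $(x,y)$ is unattacked and removes no existing attack. It attacks a $\bar y$-argument $\alpha$ iff $\alpha$ is below $x$ with no $y$-argument strictly in between. By the observation on minimal attackers in Lemma~\ref{lem:recorded}, this holds iff $\alpha$ is relevant and has no relevant attacker, that is, iff $\nu$ defends $\alpha$.

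\paragraph{If $u\in D$, the literal update is not exact.}
Here $u$ is inserted first and attacks $\delta$. In the mined framework $\delta$ also attacks $u$, so $\nu$ never defends $u$, and the update never adds an attack on $u$. Every later test on the maintained graph returns $1$, and the output is
\[
K'=\{u\}\cup\{(z,0)\in D\mid z\ne\delta_C\}.
\]
For $D=\{u,(a,0),(ab,0)\}$ this keeps $(ab,0)$, which is not surprising. So in this one situation the results on concise subsets require the tests to be run on $\AF(S)$, as \cite{pt21} intends and as Definition~\ref{def:select} does.

Theorem~\ref{thm:main} holds under the literal reading as well. A casebase without $u$ never infers $u$, since $\A(K(D),\delta_C)=\A(\emptyset,\delta_C)=0$, so it remains in the exact case when a prediction is added. For a casebase with $u$, we have $\A(K',x)=0$ iff some $(z,0)\in K'$ has $z\preceq x$: a minimal such case is an unattacked attacker of $u$, and without one $u$ and $\delta$ block each other. Adding a predicted $(x,1)$ leaves $K'$ unchanged. Adding a predicted $(x,0)$ leaves this rule unchanged, because $x$ is already at or above such a $z$.

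\end{document}
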